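# Out by Rows and Back by Columns: A Short Derivation of Modularity Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operation confined to one part of a memory can waste that part's correlations with the rest. Boyd, Mandal, and Crutchfield showed that the least entropy it must produce is proportional to the mutual information it destroys. We give a short, self-contained proof in their setting: a finite-state processor with equal-energy logical states, one heat bath, and ideal quasistatic control of energies and barriers. The main task is to attain the bound for an arbitrary Markov channel. We store the logical states on the diagonal of a square array, deform the energy landscape with the rows sealed, and undo the deformation with the columns sealed. The work is read from row and column sums, with no register swap and no intermediate entropies. One chain-rule identity then gives the consequences for information ratchets. An extractor whose outputs are independent of its inputs and memory can run without dissipation exactly when it is predictive at every step. A retrodictive generator can run without dissipation, and the converse holds for stationary finite-state generators.

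## I. Introduction

Landauer's principle assigns a work cost to any reduction in the entropy of a memory [1]. Computers, however, seldom act on a whole memory at once. A gate touches a few variables and has no access to their correlations with the others. Since those correlations carry free energy, one may ask how much is lost by computing one piece at a time.

Boyd, Mandal, and Crutchfield answered this question for memories whose logical states have equal energy [2]. The minimum entropy production of a local operation, its *modularity dissipation*, is $k_B\ln 2$ times the drop in mutual information between the processed part and the remainder. The result has since been developed for circuits [3,4] and quantum processes [5].

Its proof has three parts: the Second Law for the processed subsystem, the chain rule for information, and a protocol that implements any Markov channel at the Second Law's limit. The first two are brief and standard. The length lies in the third. Reference [2] writes the output into an ancilla, swaps the ancilla with the system, and resets the ancilla. It obtains the work by cancelling the intermediate joint entropies and mean energies. The swap is an additional primitive, since no master equation on the same states can approximate a nontrivial permutation [6].

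Other constructions are known. Maroney splits and recombines the compartments of a one-atom gas [7], and Turgut characterizes the attainable costs of individual transitions [8]. Wolpert copies the input into a memory that is later reinitialized [9]. Owen, Kolchinsky, and Wolpert economize on hidden states by factoring a channel into a sequence of relaxations within blocks [6]. Closest to our construction, Wolpert, Kolchinsky, and Owen implement any *deterministic* map in two steps, and their Example 3 flips a bit by acting on the rows and then the columns of a $2\times2$ array [10].

Splitting, merging, and block relaxation are thus borrowed ideas. The simplification is that two such strokes along a single path suffice for every stochastic channel. Let $J$ be the joint probability table of input and output. Move the Boltzmann weights of a square array as follows:

$$
\mathbb 1\ \xrightarrow{\ \text{rows sealed}\ }\ J\ \xrightarrow{\ \text{columns sealed}\ }\ \mathbb 1 .
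$$

The system travels from cell $(a,a)$ to $(a,b)$ to $(b,b)$, so the output arrives in the same encoding as the input. The partition functions that determine the work are the row and column sums of $J$, which are the input and output probabilities.

Section II states the modularity theorem, covering Eqs. (5) and (6) of Ref. [2], and App. A supplies the protocol and the lower bound. Sections III–V recover the applications to finite-state ratchets. Their proofs, in App. B, replace the four-variable information diagrams of Ref. [2] with the fact that information losses along a Markov chain add. For stationary finite-state generators, this also gives a short proof of the converse conjectured in Ref. [2] and established by Loomis and Crutchfield [11].

## II. Local versus Global Control

Divide an information reservoir into an interacting subsystem with $m<\infty$ states and a stationary subsystem. Write $A$ and $B$ for the interacting state before and after an operation. Write $S$ for the stationary state, which may be an infinite tape and may be arbitrarily correlated with $A$. The operation must apply a Markov channel $M$ to every input of positive probability. Set

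$$
p_a=\Pr(A=a),\qquad J_{ab}=p_aM_{a\to b},\qquad q_b=\sum_aJ_{ab}.
$$

A *local protocol* drives the interacting subsystem and a finite ancilla in contact with a bath at temperature $T$. Neither its energies nor its transition probabilities depend on $S$. At the beginning and end, the energy is the same function of the ancilla alone, and the ancilla has the same distribution, independent of the reservoir. Appendix A specifies the dynamics.

With information measured in bits, a protocol with mean work $\langle W\rangle$ produces entropy

$$
\langle\Sigma\rangle=\frac{\langle W\rangle}{T}+k_B\ln2\,\big(H[B|S]-H[A|S]\big). \tag{1}
$$

For finite $S$, the entropy difference is the usual $H[B,S]-H[A,S]$. The conditional form remains finite for an infinite tape.

**Theorem 1 (modularity dissipation [2]).** *For every channel $M$ and joint distribution of $(A,S)$, the minima over local protocols implementing $M$, quasistatic ones included, are*

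$$
\langle W^{\rm local}\rangle_{\min}=k_BT\ln2\,\big(H[A]-H[B]\big) \tag{2}
$$

*and*

$$
\frac{\langle\Sigma^{\rm mod}\rangle_{\min}}{k_B\ln2}=I[A;S]-I[B;S]=I[A;S|B]. \tag{3}
$$

Appendix A proves Eq. (2). Substituting it into Eq. (1) gives the first equality of Eq. (3).

For the second, let $U\to V\to V'$ be any Markov chain with $I[U;V]$ finite. Expanding $I[U;V,V']$ in both orders and using $I[U;V'|V]=0$ gives

$$
I[U;V]-I[U;V']=I[U;V|V']. \tag{4}
$$

Locality makes $S\to A\to B$ such a chain, which completes Eq. (3).

The globally controlled optimum is a special case. For a finite reservoir, apply Eq. (2) with the entire reservoir as the interacting subsystem. For an infinite tape, allow the controller to read $S$, apply Eq. (2) to each conditional input distribution, and average. Either way,

$$
\langle W^{\rm global}\rangle_{\min}=k_BT\ln2\,\big(H[A|S]-H[B|S]\big).
$$

This makes Eq. (1) vanish, and so

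$$
\langle W^{\rm local}\rangle_{\min}-\langle W^{\rm global}\rangle_{\min}=T\langle\Sigma^{\rm mod}\rangle_{\min}.
$$

## III. Information Ratchets: Sequential Local Operations

A ratchet has a finite memory and moves along a tape over a finite alphabet. At step $N$, a fixed channel takes its state $X_N$ and the input symbol $Y_N$ to a new state $X_{N+1}$ and an output symbol $Y'_N$. The initial state $X_0$ is independent of the inputs, and each step uses fresh randomness. We write $Y_{i:j}=Y_i\cdots Y_{j-1}$.

Each step is a local operation with

$$
A=(X_N,Y_N),\qquad B=(X_{N+1},Y'_N),\qquad S=(Y'_{0:N},Y_{N+1:\infty}).
$$

By Theorem 1, its minimum dissipation in units of $k_B\ln2$ is

$$
\sigma_N=I[X_N,Y_N;\,Y'_{0:N},Y_{N+1:\infty}\,|\,X_{N+1},Y'_N]. \tag{5}
$$

Call the ratchet *efficient* if $\sigma_N=0$ for all $N$.

## IV. Extractors and Prediction

An *extractor* converts an arbitrary input process into independent, identically distributed (IID) symbols. As in Ref. [2], the output sequence is taken to be independent of the inputs and ratchet states jointly. The predictive information missing from the memory is

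$$
d_N=I[Y_{0:N};Y_{N:\infty}|X_N].
$$

The state $X_N$ is *predictive* when $d_N=0$. The other condition in Ref. [2], $I[X_N;Y_{N:\infty}|Y_{0:N}]=0$, holds automatically for the ratchets of Sec. III.

**Theorem 2.** *Every such extractor satisfies*

$$
\sigma_N\le d_{N+1}\le\sigma_0+\cdots+\sigma_N . \tag{6}
$$

*In particular, it is efficient if and only if $X_N$ is predictive for all $N$.*

The equivalence is due to Ref. [2]. Equation (6), proved in App. B, gives both directions at once and requires no stationarity. Related time-averaged identities, including quantum versions, appear in Ref. [12].

## V. Generators and Retrodiction

A *generator* is a ratchet with IID inputs. Its state automatically shields past outputs from future outputs. The information that it holds about the past, beyond what the future reveals, is

$$
r_N=I[Y'_{0:N};X_N|Y'_{N:\infty}].
$$

The state $X_N$ is *retrodictive* when $r_N=0$.

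**Theorem 3.** *Every generator satisfies $\sigma_N\le r_N$, so one that is retrodictive at all times is efficient. Conversely, an efficient finite-state generator started in a stationary state distribution is retrodictive at all times.*

Reference [2] proves the first implication. Reference [11] obtains the converse from a structure theorem for information-preserving channels, in a setting that also allows countably many states. For finitely many states, the argument in App. B needs only Eq. (4) and the convergence of a monotone sequence.

Stationarity cannot simply be dropped from the converse. Let a generator emit independent fair bits, with $X_0=0$ and $X_{N+1}=X_N\oplus Y'_N$. The old state is recoverable from the new state and output, so $\sigma_N=0$ by Eq. (B2). Yet $X_N$ is the parity of the past and is independent of the future, so $r_N=1$ for $N\ge1$.

## VI. Conclusion

Any finite Markov channel can be run at its Landauer cost by deforming one energy landscape and then restoring it, changing only the barriers at the turning point. Modularity dissipation and its consequences for ratchets then follow from the chain rule.

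Like the protocol of Ref. [2], this one uses $m^2$ physical states, is tuned to the input distribution, and allows infinite energies on empty states. Longer constructions use fewer states [6]. The gain here is that both the channel and its cost can be checked from a single probability table.

## Appendix A: Two-Stroke Markov Channels

### 1. Dynamics

Let $\omega$ range over the joint states of the interacting subsystem and ancilla. Write $P(\omega)$ for their probabilities and $w(\omega)=e^{-E(\omega)/k_BT}$ for their Boltzmann weights. An empty state may have weight zero. Barriers are raised and lowered at no cost, as in Ref. [2]. A protocol is a finite sequence of the following moves.

- A *quench* changes $E$ at fixed $P$. Its mean work is $\sum P\,\Delta E$.
- A *relaxation* applies a stochastic matrix $R$ with $wR=w$ at fixed $E$, and takes no work. This includes permutations of equal-energy states.
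- A *quasistatic stroke* varies $w$ slowly while barriers divide the states into sealed blocks. Each occupied block starts in equilibrium, keeps its total probability, and retains the conditional distribution $w/Z$, where $Z>0$ is the sum of its weights.

Within a block, a stroke does work $\sum(w/Z)\,dE=-k_BT\,dZ/Z$. A system in that block therefore receives mean work

$$
k_BT\ln\frac{Z_{\rm start}}{Z_{\rm end}}. \tag{A1}
$$

### 2. Lower Bound

This is the standard free-energy argument [13]. Let

$$
F=\sum PE+k_BT\sum P\ln P=k_BT\sum P\ln(P/w).
$$

A quench changes $F$ by its mean work. So does a stroke, by Eq. (A1), since a block of probability $c$ contributes $k_BT\,c\ln(c/Z)$ to $F$. A relaxation cannot increase $F$, because $wR=w$ and the log-sum inequality gives

$$
\sum_{\omega'}(PR)(\omega')\ln\frac{(PR)(\omega')}{(wR)(\omega')}
\le\sum_{\omega,\omega'}P(\omega)R_{\omega\to\omega'}\ln\frac{P(\omega)}{w(\omega)}
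=\sum P\ln\frac Pw .
$$

For a local protocol, none of these quantities involves $S$. The ancilla contributes equally at both ends, and hence

$$
\langle W\rangle\ge\Delta F=k_BT\ln2\,\big(H[A]-H[B]\big). \tag{A2}
$$

The bound also covers simultaneous driving and relaxation under a thermal master equation. There $\dot F$ is the work rate plus the rate of change at frozen energies, and the latter is nonpositive by the same inequality.

### 3. Attaining the Bound

Take an ancilla with $m$ states. Label the joint states by the cells of an $m\times m$ array, where cell $(a,b)$ has logical value $a$ and ancilla value $b-a \pmod m$. The ancilla starts at $0$, so input $a$ occupies $(a,a)$. Use the weights

$$
w_\lambda=(1-\lambda)\,\mathbb 1+\lambda J,\qquad 0\le\lambda\le1,
$$

where $\mathbb 1$ is the identity matrix. At $\lambda=0$, the energy depends only on the ancilla, as required.

1. **Seal the rows and raise $\lambda$ from $0$ to $1$.** Each occupied row starts in equilibrium on its diagonal cell. Input $a$ ends at $(a,b)$ with probability $J_{ab}/p_a=M_{a\to b}$. The partition function of row $a$ goes from $1$ to $p_a$.

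2. **Seal the columns instead and lower $\lambda$ to $0$.** The distribution is now $J=w_1$, so each occupied column starts in equilibrium. A system in column $b$ ends at $(b,b)$. The partition function of that column goes from $q_b$ to $1$.

The channel $M$ has been applied, and the energies and ancilla are restored. By Eq. (A1),

$$
\langle W\rangle=-k_BT\sum_ap_a\ln p_a+k_BT\sum_bq_b\ln q_b
=k_BT\ln2\,\big(H[A]-H[B]\big).
$$

This meets Eq. (A2) and completes the proof of Theorem 1. ∎

One may instead begin and end with the uniform, zero-energy ancilla of Ref. [2]. A stroke that sets it to $0$ costs $k_BT\ln m$, and the reverse stroke at the end refunds that amount.

### 4. Finite Approximations

Theorem 1 does not depend on this subsection. Its purpose is to check that the two strokes, including their vanishing weights, are limits of finite sequences of quenches and relaxations. We use the familiar staircase construction [14].

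To move a block from weights $Z\pi$ toward $Z'\pi'$, with $\pi$ and $\pi'$ normalized, first shift its energies uniformly at cost $k_BT\ln(Z/Z')$. Fix $n\ge2$ and put $\pi_j=(1-j/n)\pi+(j/n)\pi'$. For $j=1,\dots,n-1$, quench to $Z'\pi_j$ and let the block equilibrate. In units of $k_BT$, step $j$ costs

$$
\sum\pi_{j-1}\ln\frac{\pi_{j-1}}{\pi_j}
\le\sum\frac{(\pi_{j-1}-\pi_j)^2}{\pi_j}
\le\frac1{n^2}\sum\frac{\pi^2+\pi'^2}{\pi_j}
\le\frac1n\Big(\frac1{n-j}+\frac1j\Big).
$$

The sums run over the support of $\pi_j$, and the first inequality uses $\ln x\le x-1$. The total excess over Eq. (A1) is at most $2k_BT(1+\ln n)/n$. The block ends within $1/n$ of $\pi'$ in total variation.

Start with all energies zero and raise the empty off-diagonal cells to infinite energy, which is free. The row staircase produces weights and probabilities $(1-1/n)J+\operatorname{diag}(p)/n$, with column sums $\tilde q=(1-1/n)q+p/n$. Run the column staircase from this table toward $\mathbb 1$. All occupied cells then have nonnegative energy, so a final quench to zero costs no positive work. Altogether,

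$$
\langle W\rangle\le k_BT\ln2\,\big(H(p)-H(\tilde q)\big)+4k_BT\,\frac{1+\ln n}{n}.
$$

For each input, the final distribution is within $2/n$ of the ideal one. As $n\to\infty$, this upper bound and the lower bound $\Delta F$ both tend to Eq. (2).

## Appendix B: Ratchet Dissipation

For a Markov chain $U\to V_1\to V_2\to V_3$ with $I[U;V_1]$ finite, Eq. (4) shows that successive losses add:

$$
I[U;V_1|V_3]=I[U;V_1|V_2]+I[U;V_2|V_3]. \tag{B1}
$$

In each application below, either $U$ or $V_1$ takes finitely many values.

### 1. Extractors

Put $U=Y_{N+1:\infty}$. The independent outputs drop out of Eq. (5), leaving

$$
\sigma_N=I[U;X_N,Y_N|X_{N+1}].
$$

The memory is built from past inputs and independent randomness, so

$$
U\to Y_{0:N+1}\to(X_N,Y_N)\to X_{N+1}
$$

is a Markov chain. Equation (B1) reads

$$
d_{N+1}=I[U;Y_{0:N}|X_N,Y_N]+\sigma_N .
$$

By the chain rule, the first term lies between $0$ and $I[U,Y_N;Y_{0:N}|X_N]=d_N$. Thus $\sigma_N\le d_{N+1}\le d_N+\sigma_N$. Since $d_0=0$, Eq. (6) follows. ∎

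### 2. Generators

Put $U=Y'_{0:N}$. The unread inputs $Y_{N:\infty}$ are IID and independent of $(U,X_N)$, so

$$
U\to X_N\to(X_{N+1},Y'_N)\to Y'_{N:\infty}
$$

is a Markov chain. Those inputs also drop out of both mutual informations in Eq. (3), giving

$$
\sigma_N=I[U;X_N]-I[U;X_{N+1},Y'_N]=I[U;X_N|X_{N+1},Y'_N]. \tag{B2}
$$

Equation (B1) now yields

$$
r_N=\sigma_N+I[U;X_{N+1},Y'_N|Y'_{N:\infty}]\ge\sigma_N .
$$

For the converse, suppose the generator is efficient and stationary. For $L\ge N$, let $V_L=(Y'_{N:L},X_L)$. Then $U\to V_N\to V_{N+1}\to\cdots$ is a Markov chain. The chain rule and Eq. (B2) bound each of its losses:

$$
I[U;V_L|V_{L+1}]=I[U;X_L|Y'_{N:L},Y'_L,X_{L+1}]\le\sigma_L=0 .
$$

Hence $I[U;V_L]=I[U;X_N]$ for every $L\ge N$. Set $g(\ell)=H[X_\ell|Y'_{0:\ell}]$. Using Eq. (4) and then stationarity,

$$
\begin{aligned}
r_N&=I[U;X_N]-I[U;Y'_{N:\infty}]\\
&\le I[U;V_L]-I[U;Y'_{N:L}]\\
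&=H[X_L|Y'_{N:L}]-H[X_L|Y'_{0:L}]\\
&=g(L-N)-g(L).
\end{aligned}
$$

The sequence $g$ is finite and nonnegative. It is also nonincreasing, since $g(\ell+1)\le H[X_{\ell+1}|Y'_{1:\ell+1}]=g(\ell)$. It therefore converges, and letting $L\to\infty$ gives $r_N=0$. ∎
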